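# The Crowd Capacity of Private User Authentication with Leaky Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private authentication, a verifier checks that a prover holds one of $K$ keys without learning which one. We ask how large $K$ can be when every key leaks. The keys have $l$ symbols, a single verifier knows all of them, and an attacker sees each key through an independent copy of a discrete memoryless channel $W$. One session is run. The rejection probability of each user, the attacker's success probability, and the statistical distance between the verifier's views of any two users must vanish.

We determine the largest exponent $\frac1l\log K$, which we call the crowd capacity, for every $W$. The formula is single-letter when the keys are binary or $W$ is an invertible matrix, and multi-letter in general. For a binary symmetric channel with crossover probability $p$ it equals $2\log\frac1{|1-2p|}$. The converse is strong and allows any joint distribution of the keys and any number of rounds. Achievability rests on a new secret sharing scheme with $n$ one-bit shares. For any fixed $\epsilon>0$, it hides $\Omega(n)$ bits perfectly from any $(1-\epsilon)n$ shares, and all shares together recover them with exponentially small error.

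For binary-input symmetric leakage, independent uniform keys achieve the capacity. With such keys, challenge–response schemes whose helper data is independent of each key achieve exactly half of it. For binary keys and a channel without zero entries, the limit on $K$ disappears if privacy is dropped or a second, non-colluding verifier is added.

## 1 Introduction

Keys stored on small devices are seldom perfectly secret, since side channels give outsiders a noisy picture of them. Ordinary authentication tolerates this well. The prover names one account, and the attacker has to guess that one key.

Anonymity changes the situation. If the verifier knows all the keys and still cannot tell the users apart, then all users must answer alike. Every leaked key becomes a clue to the same answer, and the attacker can combine the clues. A larger crowd therefore hides each user better but is easier to impersonate.

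Kazempour, Mirmohseni and Aref [1] introduced the information-theoretic model of private authentication (PA). They measure robustness to key exposure by the normalized joint entropy of the keys. For a fixed number of users, they show that this key rate can approach its maximum, with one verifier or with several. Their attacker has no prior information about the keys. Attackers with side information appear in [2], where privacy concerns a user's data and not his identity. To our knowledge, the number of users that PA can support under key leakage has not been studied.

Hiding one secret from many noisy observations is the purpose of masking, whose security for additive encodings is analyzed in [3], [4]. Secrecy exponents of random wiretap codes are found in [5]. The role of linear dependence in perfect secrecy is known from [6]. The duality between $\chi^2$-closeness and the variance of estimators is developed in [7], [8], and our formula is a quantity of this kind. Our problem requires an optimum over all encodings and all interactive protocols.

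Soundness also requires a long secret. The parity of $n$ bits hides one bit from any $n-1$ of them. However, resilient functions [9] with growing output length tolerate at most $(\frac12+o(1))n$ exposed bits [10]. Perfect privacy with imperfect reconstruction was connected to polynomial approximation in [11]. Long secrets with one-bit shares and any privacy fraction below one are obtained in [12], with statistical privacy. That privacy error matters here, because it accumulates over exponentially many users.

**Our contributions.** We define the crowd capacity of a leakage channel and determine it. The converse is a finite size bound that does not depend on the number of rounds. For achievability, we show that an exponentially small reconstruction error moves the *perfect* privacy threshold for long secrets from $n/2$ to $(1-\epsilon)n$. For binary-input symmetric leakage, this doubles the exponent obtainable by padding a secret with balanced hashes of uniform keys. Finally, for binary keys and strictly positive channels, we separate single-server from distributed authentication, which have the same asymptotic key rate in [1].

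**Organization.** Section 2 gives the model, Section 3 the results, and Section 4 the proofs. Section 5 compares the schemes and lists open problems. Two lemmas are proved in the appendices.

*Notations:* $\log$ has base 2, $h_2$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm. A channel $W$ from $\mathcal Y$ to $\mathcal Z$ is a matrix with rows $W(\cdot|y)$, and $W^l$ is its memoryless extension. Alphabets are finite, and outputs that never occur are deleted. For $f:\mathcal Y\to\mathbb R^d$, $g:\mathcal Z\to\mathbb R^d$ and a positive function $Q$ on $\mathcal Z$, we write
$$(fW)(z)=\sum_y f(y)W(z|y),\qquad \|g\|_Q^2=\sum_z\frac{\|g(z)\|^2}{Q(z)}.$$

## 2 Problem statement

### 2.1 Single-server (verifier)

The parties are a certificate authority (CA), a semi-honest verifier, $K$ users and an attacker. Computation and communication are unlimited.

1) *Key distribution phase:* The CA draws a variable $V$ that contains keys $C_1,\dots,C_K\in\mathcal C$, with any joint distribution. User $k$ receives $C_k$ and the verifier receives $V$. Thus the verifier knows every user's key, as in all the schemes of [1]. The attacker receives $Z_1,\dots,Z_K$, obtained by passing the keys through independent copies of a leakage channel.

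2) *Authentication phase:* Messages $X_1,\dots,X_T$ are exchanged, where $T$ is arbitrary. The prover speaks at the times in a fixed set $\mathcal P$ and the verifier at the other times. The last message is the verifier's decision. Write $X^t=(X_1,\dots,X_t)$.

- The verifier draws $X_t$ given $(V,X^{t-1})$.
- User $k$, as the prover, draws $X_t$ from a kernel $\psi_{k,t}(\cdot|C_k,X^{t-1})$.
- The attacker, as the prover, draws $X_t$ given $(Z_{1:K},X^{t-1})$.

Private coins are absorbed in these kernels. In the protocols of [1], the messages are a query, helper data $M$, and a response $\hat S$ that is compared with a secret $S$.

Let $\mathbb P_k$ be the law of all the variables when user $k$ is the prover. The three errors are:

- *Completeness:* $P_{e1}=\max_k\mathbb P_k[\text{reject}]$.
- *Soundness:* $P_{e2}$ is the largest acceptance probability of an attacker.
- *Privacy:* $P_p$ is the largest total variation distance between the laws of $(V,X^T)$ under $\mathbb P_k$ and $\mathbb P_{k'}$, over all $k,k'$.

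**Finite size regime:** The alphabet $\mathcal C$ and the leakage channel are arbitrary.

**Asymptotic regime:** Here $\mathcal C=\mathcal Y^l$ and the leakage channel is $W^l$.

**Definition 1.** An exponent $\rho\ge0$ is *achievable* if there are protocols with $K=\lceil 2^{l\rho}\rceil$ users for which $P_{e1},P_{e2},P_p\to0$ as $l\to\infty$. The *crowd capacity* $\mathfrak K(W)$ is the supremum of the achievable exponents, with $\sup\emptyset=0$.

**Remark 1.** Completeness is required for each user and privacy for each pair. We do not require that all $K$ users succeed simultaneously.

**Definition 2.** A protocol is *blind* if the following hold. The keys are independent and uniform. The verifier draws $(S,M)$ and sends $M$. User $k$ returns a deterministic function $g_k(M,C_k)$, and a response is accepted exactly when it equals $S$. Finally, $M$ is independent of each single key $C_k$.

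An example is $M=(S\oplus h_k(C_k))_{k\le K}$, with $S$ uniform and any balanced hash functions $h_k$.

### 2.2 Multi-server (verifiers)

Two non-colluding verifiers both hold $V$. The prover, who may be the attacker, has a separate link to each. Verifier 1 makes the decision, and privacy is required for the view of each verifier.

## 3 Results

For a channel $W$ with input alphabet $\mathcal Y$, define
$$\Lambda(W)=\sup_{P,f}\ \frac{\big(\sum_y\|f(y)\|\big)^2}{\|fW\|_{PW}^2}.\tag{1}$$
Here $P$ ranges over distributions on $\mathcal Y$ with full support, and $f$ over nonzero maps $\mathcal Y\to\mathbb R^d$, for all $d$. A zero denominator gives the value $\infty$.

Taking $f=P$ shows that $\Lambda\ge1$. Taking tensor products shows that $\Lambda$ is supermultiplicative. By Fekete's lemma we can therefore define
$$\Lambda_\infty(W)=\lim_{b\to\infty}\tfrac1b\log\Lambda(W^b)=\sup_b\tfrac1b\log\Lambda(W^b).$$

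### 3.1 Single-server, finite size regime

**Theorem 1.** *Let $W$ be any leakage channel on $\mathcal C$ with $\Lambda(W)<\infty$, and put $\delta=(1+\ln|\mathcal C|)\sqrt{2\Lambda(W)/K}$. Every single-server protocol satisfies*
$$P_{e1}+\sqrt{P_{e2}}+P_p\ \ge\ 1-\sqrt{\tfrac\delta2\big(1+3\ln(1+|\mathcal C|/\delta)\big)}.$$

### 3.2 Single-server, asymptotic regime

**Theorem 2.** *For every $W$, we have $\mathfrak K(W)=\Lambda_\infty(W)$. If $0\le\rho<\mathfrak K(W)$, all three errors can be made exponentially small in $l$. If $\rho>\mathfrak K(W)$, every sequence of protocols with $\lceil2^{l\rho}\rceil$ users satisfies*
$$\liminf_{l\to\infty}\big(P_{e1}+\sqrt{P_{e2}}+P_p\big)\ge1.$$

**Remark 2.** Above capacity, if the completeness and privacy errors vanish, then the attacker is accepted with probability tending to one.

**Theorem 3.** *The crowd capacity is finite if and only if the rows of $W$ are linearly independent. Suppose that they are. Then $\mathfrak K(W)=\log\Lambda(W)$ in each of the following cases.*

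*(a) If $\mathcal Y=\{\pm1\}$, then*
$$\Lambda(W)=\min_\xi\max_y\sum_zW(z|y)\,\xi(z)^2,$$
*where $\xi$ ranges over the unbiased estimators of the input, that is, $\sum_zW(z|y)\xi(z)=y$ for both $y$.*

*(b) If $W$ is square, then*
$$\Lambda(W)=\max_y\max_g\sum_zW(z|y)\,\|(W^{-1}g)(z)\|^2,$$
*where $g$ assigns a unit vector of $\mathbb R^{|\mathcal Y|}$ to each input. The inner maximum is a semidefinite program.*

### 3.3 Single-server, independent uniform keys

Let $\mathcal Y=\{\pm1\}$, let the rows $W_+,W_-$ of $W$ be distinct, and put
$$\eta=\sum_z\frac{(W_+(z)-W_-(z))^2}{2(W_+(z)+W_-(z))}.$$
The channel is *symmetric* if an involution of $\mathcal Z$ exchanges $W_+$ and $W_-$.

**Theorem 4.** *(a) If $W$ is symmetric, then $\mathfrak K(W)=\log(1/\eta)$, and every smaller exponent is achievable with independent uniform keys.*

*(b) Whether or not $W$ is symmetric, the supremum of the exponents achievable by blind protocols is $\frac12\log(1/\eta)$. Every smaller exponent is achievable by blind protocols with $P_{e1}=P_p=0$.*

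**Remark 3.** A binary symmetric channel has $\eta=(1-2p)^2$. A channel that reveals each bit with probability $a$, and otherwise erases it, has $\eta=a$. In (a), the crowd capacity and the key capacity of [1] are attained together. The scheme in (a) meets every condition of Definition 2 except the last, so that condition alone costs the factor two.

### 3.4 Multi-server

**Theorem 5.** *Let the keys be binary, let all entries of $W$ be positive, and put*
$$\gamma=\max_{y,z}\frac{W(z|y)}{\sum_{y'}W(z|y')}<1.$$
*For all $K$ and $l$, two non-colluding verifiers achieve $P_{e1}=P_p=0$ and $P_{e2}\le\gamma^l$. Without the privacy requirement, one verifier achieves $P_{e1}=0$ and $P_{e2}\le\gamma^l$.*

## 4 Proofs

### 4.1 Proof of Theorem 1 (single-server, finite size regime)

We find a user whose leakage adds little to the leakage of the earlier users in predicting the prover. By (1), his whole key then adds little. By privacy, his key suffices to imitate the prover, so the earlier leakage suffices too.

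Information is measured in nats, and expectations are under $\mathbb P_1$. We need the following lemma, proved in Appendix A.

**Lemma 1.** *Let $(p_t)_{0\le t\le T}$ be a martingale with values in $[0,1]$, and let $\mathcal P\subseteq\{1,\dots,T\}$. Put $\varphi(p)=p\ln p$. For $\theta>0$ and $\lambda=\ln(1+1/\theta)$,*
$$\sum_{t\in\mathcal P}\mathbb E[\varphi(p_t)-\varphi(p_{t-1})]\le2\lambda\,\mathbb E\Big(\sum_{t\in\mathcal P}(p_t-p_{t-1})^2\Big)^{1/2}+\theta(1+\lambda).$$

**Step 1: choosing the user.** We use the chain rule as in correlation rounding [13]. For $t\in\mathcal P$, the message $X_t$ is drawn given only $(C_1,X^{t-1})$. Hence
$$\sum_{k=1}^K\sum_{t\in\mathcal P}I(X_t;Z_k|Z_{<k},X^{t-1})=\sum_{t\in\mathcal P}I(X_t;Z_{1:K}|X^{t-1})\le\sum_{t\in\mathcal P}I(X_t;C_1|X^{t-1})\le\ln|\mathcal C|.$$
Fix a $k$ whose inner sum is at most $(\ln|\mathcal C|)/K$.

Let $\mathcal F_t$ be generated by $(Z_{<k},X^t)$, and let $p_t(c)=\mathbb P_1[C_k=c|\mathcal F_t]$. Each $p_t(c)$ is a martingale in $t$. The conditional law of $Z_k$ given $\mathcal F_t$ is $p_tW$, so
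$$\mathbb E\sum_{t\in\mathcal P}D(p_tW\|p_{t-1}W)\le\frac{\ln|\mathcal C|}K.\tag{2}$$

**Step 2: from the leakage to the key.** Define the random functions
$$f(c)=\big(p_t(c)-p_{t-1}(c)\big)_{t\in\mathcal P},\qquad p^*(c)=\max\Big\{\frac1{|\mathcal C|},\ \max_tp_t(c)\Big\}.$$
Doob's inequality gives $\mathbb P_1[\max_tp_t(c)\ge x]\le\mathbb P_1[C_k=c]/x$. Integrating over $1/|\mathcal C|\le x\le1$ and summing over $c$ gives $\mathbb E\|p^*\|_1\le1+\ln|\mathcal C|$.

By Taylor's formula, $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. Since $p_tW\le p^*W$ for all $t$, it follows that
$$\|fW\|^2_{p^*W}\le2\sum_{t\in\mathcal P}D(p_tW\|p_{t-1}W).$$
Apply (1) to each outcome, with $P=p^*/\|p^*\|_1$. Cauchy–Schwarz and (2) then give
$$\mathbb E\sum_c\|f(c)\|\le\mathbb E\sqrt{\Lambda(W)\,\|p^*\|_1\,\|fW\|^2_{p^*W}}\le\delta.$$
Now apply Lemma 1 to each $p_t(c)$, with $\theta=\delta/|\mathcal C|$, and sum over $c$. This yields
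$$J:=\sum_{t\in\mathcal P}I(X_t;C_k|Z_{<k},X^{t-1})\le\delta\big(1+3\ln(1+|\mathcal C|/\delta)\big).\tag{3}$$

**Step 3: the attack.** At time $t\in\mathcal P$, the attacker draws his message from
$$\alpha_t=\mathbb P_1[X_t=\cdot\,|Z_{<k},X^{t-1}],$$
and acts arbitrarily after histories of probability zero. For the analysis, let $\beta_t=\mathbb P_1[X_t=\cdot\,|Z_{<k},X^{t-1},C_k]$. Write $\alpha,\beta,\psi_j$ for the products of $\alpha_t,\beta_t,\psi_{j,t}$ over $t\in\mathcal P$, evaluated along the transcript. Let $A$ be the event of acceptance.

Changing the prover changes only his factor in the joint law. Therefore
$$P_{e2}\ge\mathbb E[1_A\,\alpha/\psi_1],\qquad P_p\ge\mathbb E(1-\psi_k/\psi_1)^+.$$
Given $(\mathcal F_{t-1},C_k)$, both $\alpha_t/\beta_t$ and $\psi_{k,t}/\beta_t$ have mean at most one. So $\mathbb E[\alpha/\beta]\le1$ and $\mathbb E[\psi_k/\beta]\le1$. Also, $\mathbb E\ln(\beta/\alpha)=J$.

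Complete the measure $(\alpha/\beta)\mathbb P_1$ to a distribution by adding one atom. Pinsker's inequality gives $\mathbb E(1-\alpha/\beta)^+\le\sqrt{J/2}$. By Cauchy–Schwarz and the inequality $\sqrt{xy}\ge1-(1-x)^+-(1-y)^+$,
$$\sqrt{P_{e2}}\ge\sqrt{\mathbb E\Big[1_A\frac\alpha{\psi_1}\Big]\,\mathbb E\Big[\frac{\psi_k}\beta\Big]}\ge\mathbb E\Big[1_A\sqrt{\frac\alpha\beta\cdot\frac{\psi_k}{\psi_1}}\Big]\ge1-P_{e1}-P_p-\sqrt{J/2}.$$
Substituting (3) completes the proof. ∎

### 4.2 Proof of Theorem 2 (single-server, asymptotic regime)

**Converse:** Let $\rho>\Lambda_\infty(W)$, and apply Theorem 1 to $W^l$. Since $\Lambda(W^l)\le2^{l\Lambda_\infty(W)}$ and $\ln|\mathcal C|=O(l)$, the number $\delta$ is exponentially small. The lower bound therefore tends to one.

**Achievability:** The main ingredient is the following secret sharing scheme, constructed in Appendix B.

**Lemma 2.** *For every $\epsilon\in(0,\frac12)$ there is $c>0$ with the following property. For all large $n$, there are $m\ge2^{cn}$ distributions $P_1,\dots,P_m$ on $\{0,1\}^n$ and a decoder $\mathrm{dec}$ such that:*

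1. *on any set of at most $(1-\epsilon)n$ coordinates, all the $P_s$ have the same marginal;*
2. *$P_s[\mathrm{dec}\ne s]\le2^{-cn}$ for every $s$.*

We also use a standard guessing bound. Let $S$ be uniform on $m$ values. Suppose that, given $S=s$, the attacker sees $K$ independent samples from $Q_s$, where $\chi^2(Q_s\|Q_*)\le d$ for a fixed $Q_*$. By $D\le\chi^2$ and Pinsker's inequality, he guesses $S$ with probability at most
$$1/m+\sqrt{Kd/2}.\tag{4}$$

*Inner code.* Fix $0\le\rho<\Lambda_\infty(W)$. First, restricting (1) to scalar $f$ loses at most a factor $\pi/2$. This is the argument behind the little Grothendieck inequality [14]. For a standard Gaussian vector $G$, the function $f_G=\langle f,G\rangle$ is almost surely nonzero, and
$$\mathbb E\|f_G\|_1^2\ge\tfrac2\pi\Big(\sum_y\|f(y)\|\Big)^2,\qquad\mathbb E\|f_GW\|^2_{PW}=\|fW\|^2_{PW}.$$

Apply this to $W^{b-1}$. Then tensor $f$ with a difference of two point masses on $\mathcal Y$, and tensor $P$ with the uniform distribution. This makes $\sum_y f(y)=0$, at a cost independent of $b$.

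For large $b$, we thus obtain distributions $\mu_0,\mu_1$ on $\mathcal Y^b$ with disjoint supports, a distribution $P$ with full support, and a number $\kappa>0$ such that
$$\|\Delta W^b\|_Q^2\le\kappa<2^{-b\rho},\qquad\text{where }\Delta=\tfrac12(\mu_0-\mu_1),\quad Q=PW^b.$$
Put $\bar\mu=\frac12(\mu_0+\mu_1)$ and $\Gamma=\|\bar\mu W^b\|_Q^2\in[1,\infty)$. Choose $\epsilon\in(0,\frac12)$ so small that
$$\kappa':=2^{2h_2(\epsilon)+\epsilon}\kappa^{1-\epsilon}\Gamma^\epsilon<2^{-b\rho}.$$

*Outer code.* Let $n=\lfloor l/b\rfloor$, and fix the last $l-nb$ key symbols to a constant. With the distributions of Lemma 2, define
$$\nu_s=(1-2^{-\epsilon n})\sum_xP_s(x)\,\mu_{x_1}\otimes\dots\otimes\mu_{x_n}+2^{-\epsilon n}P^{\otimes n}.$$
The second term produces a few decoy keys, whose leakage masks that of the others.

1) *Key distribution phase:* The CA draws $S$ uniformly from $\{1,\dots,m\}$ and draws the keys independently from $\nu_S$. It sets $V=(S,C_{1:K})$.

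2) *Authentication phase:* The user sets $x_i=1$ if block $i$ of his key lies in the support of $\mu_1$, and $x_i=0$ otherwise. He sends $\hat S=\mathrm{dec}(x)$. The verifier accepts if $\hat S=S$.

*Completeness:* By Lemma 2, $P_{e1}\le2^{-cn}+2^{-\epsilon n}$.

*Privacy:* Two users who both answer $S$ produce the same view. Hence $P_p\le2P_{e1}$.

*Soundness:* Substitute $\mu_{x_i}=\bar\mu+(-1)^{x_i}\Delta$ in $\nu_s-\nu_1$ and expand. Each set $A$ of blocks gives one tensor product, with factors $\Delta$ on $A$ and $\bar\mu$ elsewhere. Its coefficient has modulus at most 2. By Lemma 2, the coefficient vanishes when $|A|\le(1-\epsilon)n$.

At most $2^{nh_2(\epsilon)}$ terms remain, so the triangle inequality gives
$$\|(\nu_s-\nu_1)W^{nb}\|^2_{Q^{\otimes n}}\le4\cdot2^{2nh_2(\epsilon)}\kappa^{(1-\epsilon)n}\Gamma^{\epsilon n}.$$
The decoys ensure that $\nu_1W^{nb}\ge2^{-\epsilon n}Q^{\otimes n}$. Hence $\chi^2(\nu_sW^{nb}\|\nu_1W^{nb})\le4(\kappa')^n$. Since $K=O(2^{nb\rho})$, the bound (4) is exponentially small. ∎

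### 4.3 Proof of Theorem 3 (single-letter formulas)

**Upper bounds:** Let $B$ be a matrix with $WB=I$, and put $A_y=B^{\mathsf T}\operatorname{diag}(W(\cdot|y))B$. Suppose that there are distributions $\pi_y$ on $\mathcal Y$ with
$$A_y\preceq L\operatorname{diag}(\pi_y)\quad\text{for all }y.\tag{5}$$
We claim that $\Lambda(W^b)\le L^b$ for all $b$.

Given $f$ and $P$, choose unit vectors $g(y)$ with $\langle f(y),g(y)\rangle=\|f(y)\|$. By Cauchy–Schwarz and (5),
$$\sum_y\|f(y)\|=\sum_z\langle(fW)(z),(Bg)(z)\rangle\le\|fW\|_{PW}\Big(\sum_z(PW)(z)\|(Bg)(z)\|^2\Big)^{1/2}\le\sqrt L\,\|fW\|_{PW}.$$
Thus $\Lambda(W)\le L$. Tensor products preserve the order of positive semidefinite matrices, so (5) holds for $W^b$ with $B^{\otimes b}$ and $L^b$. This proves the claim.

If the rows of $W$ are independent, any right inverse $B$ satisfies (5) with some finite $L$. If they are dependent, some nonzero $f$ has $fW=0$, so $\Lambda(W)=\infty$. This proves the first assertion.

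In (a), let $\xi$ attain the displayed value $L$, which is at least one. Let $B$ send the function $u+vy$ to $u+v\xi$. The quadratic form of $A_y$ at this function is at most
$$u^2+2uvy+Lv^2\le L\big(u^2+2uvy/L+v^2\big).$$
So (5) holds when $\pi_y$ has mean $y/L$.

In (b), take $B=W^{-1}$. Semidefinite duality gives
$$\max\{\operatorname{tr}(A_yX):X\succeq0,\ X_{ii}=1\ \forall i\}=\min\{\operatorname{tr}D:D\text{ diagonal},\ D\succeq A_y\}.$$
Reading $X$ as the Gram matrix of $g$, we see that (5) holds with the value displayed in the theorem.

**Lower bounds:** Let $Q=PW$. Suppose that $g=Wu$ has unit-vector values and that $Qu=fW$ for some $f$. Then
$$\sum_y\|f(y)\|\ge\sum_y\langle f(y),g(y)\rangle=\sum_zQ(z)\|u(z)\|^2=\|fW\|_Q^2.$$
Consequently $\Lambda(W)\ge\sum_zQ(z)\|u(z)\|^2$.

In (b), take an optimal pair $y,g$ and $u=W^{-1}g$. The function $f$ exists because $W$ is invertible. Now let $P$ tend to the point mass at $y$.

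In (a), let $u$ minimize $\sum_zQ(z)u(z)^2$ among the unbiased estimators. Lagrange multipliers give $Qu=fW$. This minimum is a nonnegative concave function of $P$, so its supremum over $P$ with full support equals its supremum over all $P$. By the minimax theorem, that supremum is the displayed value. ∎

### 4.4 Proof of Theorem 4 (independent uniform keys)

Put $Q=\frac12(W_++W_-)$ and $\xi_0=(W_+-W_-)/(2\eta Q)$. This estimator is unbiased. Under $Q$ it has mean zero and second moment $1/\eta$.

**(a)** Every unbiased $\xi$ satisfies $\sum_zQ\xi\xi_0=1/\eta$, so $\sum_zQ\xi^2\ge1/\eta$ by Cauchy–Schwarz. If $W$ is symmetric, $\xi_0$ has second moment $1/\eta$ under each row. Theorem 3 now gives $\mathfrak K(W)=\log(1/\eta)$.

Let the keys be independent and uniform. The verifier draws $S$ and independent words $Y_k\sim\nu_S$, as in Section 4.2. He sends $M=(C_k\odot Y_k)_{k\le K}$, where $\odot$ is the coordinatewise product. User $k$ recovers $Y_k$ and decodes it. Completeness and privacy are unchanged.

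The helper data $M$ is uniform and independent of $(S,Y_{1:K})$. Apply the involution to $Z_{k,i}$ whenever $M_{k,i}=-1$. This invertible operation turns the attacker's data into the outputs of $W^l$ on the words $Y_k$, together with an independent $M$. So the soundness bound is also unchanged.

**(b) Achievability:** Identify the keys with vectors in $\mathbb F_2^l$. Fix $\tau\in(0,\frac12)$ and a sufficiently small $c>0$. For large $l$, the Gilbert–Varshamov bound gives a binary $\lfloor cl\rfloor\times l$ matrix $H$ whose nontrivial row combinations all have weight at least $\tau l$.

The verifier draws a uniform $S$ and sends $M_k=S\oplus HC_k$ for all $k$. This protocol is blind and has $P_{e1}=P_p=0$.

Given $S$, the pairs $(M_k,Z_k)$ are independent. By Parseval's identity, the $\chi^2$-divergence of each from $\text{uniform}\times Q^{\otimes l}$ is $\sum_u\eta^{|u|}\le2^{cl}\eta^{\tau l}$, where $u$ runs over the nonzero row combinations. By (4), every $\rho<\tau\log(1/\eta)-c$ is achievable. Let $\tau\to\frac12$ and $c\to0$.

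**Converse:** Fix $\tau\in(\frac12,1)$ and a blind protocol with $K\ge\eta^{-\tau l}$. Given $M$, let $F_k(x)$ be the standard basis vector indexed by $g_k(M,x)$. Expand it as $F_k(x)=\sum_A\hat F_k(A)\prod_{i\in A}x_i$, so that $\sum_A\|\hat F_k(A)\|^2=1$.

We use the eigenvalue argument of [10]. If $x$ is uniform and $x^{(i)}$ is $x$ with bit $i$ flipped, then
$$\sum_A(l-2|A|)\|\hat F_k(A)\|^2=\sum_i\mathbb E\langle F_k(x),F_k(x^{(i)})\rangle\ge0.$$
By Markov's inequality, the part $F_k^{\le}$ of degree at most $\tau l$ carries weight at least $1-\frac1{2\tau}$.

The attacker computes
$$G_k=\sum_{|A|\le\tau l}\hat F_k(A)\prod_{i\in A}\xi_0(Z_{k,i}),\qquad\bar G=\frac1K\sum_kG_k.$$
Given $(V,S,M)$, the vectors $G_k$ are independent, with means $F_k^\le(C_k)$. Since $M$ is independent of $(C_k,Z_k)$, we have $\mathbb E\|G_k\|^2\le\eta^{-\tau l}$ and $\mathbb E\|F_k^\le(C_k)\|^2\le1$. Hence $\mathbb E\|\bar G\|^2\le2$.

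Except with probability $P_{e1}$, the vector $F_k(C_k)$ is the basis vector indexed by $S$. By Cauchy–Schwarz, the coordinate $\bar G(S)$ therefore satisfies
$$\mathbb E\,\bar G(S)\ge1-\tfrac1{2\tau}-\sqrt{2P_{e1}}.$$
The attacker answers $s$ with probability $\bar G(s)^2/\|\bar G\|^2$, and arbitrarily if $\bar G=0$. Cauchy–Schwarz gives $\mathbb E\,\bar G(S)\le\sqrt{2P_{e2}}$. Thus
$$\sqrt{2P_{e1}}+\sqrt{2P_{e2}}\ge1-\tfrac1{2\tau}>0,$$
and the errors cannot both vanish. Let $\tau\to\frac12$. ∎

### 4.5 Proof of Theorem 5 (multi-server)

Take independent uniform keys in $\mathbb F_2^l$. Given $Z_{1:K}$, the keys remain independent, and each takes any one value with probability at most $\gamma^l$. The same bound therefore holds for the sum of any nonempty set of keys. Without privacy, user $k$ simply sends $(k,C_k)$.

For two verifiers, we follow the distributed scheme of [1], using a one-time pad and the basic symmetric retrieval protocol of [15]. The verifiers share uniform $S,R\in\mathbb F_2^l$.

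**S1:** User $k$ draws a uniform $q_1\in\mathbb F_2^K$ and obtains $q_2$ by flipping its $k$-th bit. He sends $q_i$ to verifier $i$.

**S2:** Verifier $i$ returns $R+\sum_jq_{i,j}(S+C_j)$.

**S3:** The user adds the two answers and $C_k$, obtains $S$, and sends it to verifier 1.

*Completeness and privacy:* The response is always $S$, and each query is uniform.

*Soundness:* The first answer that the attacker receives is uniform and independent of $(S,C_{1:K},Z_{1:K})$. With $a=q_1+q_2$, the second answer reveals only $\sum_ja_j(S+C_j)$. If $a$ has even weight, this is independent of $S$, and he succeeds with probability $2^{-l}\le\gamma^l$. If $a$ has odd weight, he must guess $\sum_ja_jC_j$ from $Z_{1:K}$, which succeeds with probability at most $\gamma^l$. ∎

## 5 Comparison and concluding remarks

### 5.1 Comparison

For binary symmetric leakage with $0<p<\frac12$, the results give the following crowd sizes.

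| Setting | Largest crowd, to first order in the exponent |
|---|---|
| One verifier, blind protocols | $(1-2p)^{-l}$ |
| One verifier, all private protocols | $(1-2p)^{-2l}$ |
| One verifier, no privacy | unlimited |
| Two non-colluding verifiers, perfect privacy | unlimited |

**Key rate vs crowd size.** A high key rate alone does not protect against pooled leakage. In the asymptotic scheme of [1], the keys are weakly correlated noisy copies of one hidden word. Suppose that this noise is binary symmetric, with a fixed crossover probability below $\frac12$. Then a majority vote over $O(\log l)$ leaked keys recovers the hidden word, and the attacker can draw a valid key for himself.

**One round vs many.** The scheme of Section 4.2 uses one message from the prover, and Theorem 1 allows any number. So interaction does not increase the crowd capacity.

### 5.2 Open problems

We do not know whether $\mathfrak K(W)=\log\Lambda(W)$ for all channels.

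If $P_{e1}=P_p=0$ is required, our results place the capacity of a binary-input symmetric channel between $\frac12\log(1/\eta)$ and $\log(1/\eta)$, but do not determine it.

The construction in Lemma 2 is random and its constant $c$ is very small. An explicit version with good constants would be needed at practical key lengths.

## Appendix A: Proof of Lemma 1

Let $\varphi_\theta(p)=\varphi(p+\theta)$. On $[0,1]$, the function $\varphi-\varphi_\theta$ is convex and decreasing, and its total decrease is $\theta\lambda+\ln(1+\theta)\le\theta(1+\lambda)$. Its expected increments along the martingale are nonnegative, so their sum over $\mathcal P$ is at most $\theta(1+\lambda)$. It remains to treat $\varphi_\theta$.

Put $d_t=p_t-p_{t-1}$ and $g_t=\ln\frac{1+\theta}{p_t+\theta}$, and let $\Delta g_t=g_t-g_{t-1}$. By convexity and the martingale property,
$$\mathbb E[\varphi_\theta(p_t)-\varphi_\theta(p_{t-1})]\le\mathbb E\big[(\varphi_\theta'(p_t)-\varphi_\theta'(p_{t-1}))\,d_t\big]=\mathbb E|d_t\,\Delta g_t|.$$
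The process $g_t$ is a submartingale with values in $[0,\lambda]$. Therefore $\mathbb E[(\Delta g_t)^2|\mathcal F_{t-1}]\le\mathbb E[g_t^2-g_{t-1}^2|\mathcal F_{t-1}]$, and for every $s\ge1$,
$$\mathbb E\Big[\sum_{t\ge s}(\Delta g_t)^2\,\Big|\,\mathcal F_s\Big]\le2\lambda^2.$$

We finish with the standard proof of Fefferman's inequality [16]. Let $v_t=(\sum_{s\in\mathcal P,\,s\le t}d_s^2)^{1/2}$. Omitting terms with $v_t=0$, we have $\sum_{t\in\mathcal P}d_t^2/v_t\le2v_T$. Also,
$$\mathbb E\sum_tv_t(\Delta g_t)^2=\mathbb E\sum_s(v_s-v_{s-1})\sum_{t\ge s}(\Delta g_t)^2\le2\lambda^2\,\mathbb Ev_T.$$
Cauchy–Schwarz now gives $\mathbb E\sum_{t\in\mathcal P}|d_t\Delta g_t|\le2\lambda\,\mathbb Ev_T$. ∎

## Appendix B: Proof of Lemma 2

We encode a secret as a point on a Hamming sphere of radius $r$ around one of its random centres. The radius is small enough for decoding. Somewhat larger spheres cover the cube almost uniformly, as in soft covering [17]. The next lemma turns this into an exact match of marginals. The use of duality follows [11], and complex analysis is applied to related extremal problems in [7].

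**Lemma 3.** *For every $\epsilon\in(0,\frac12)$ there is $c_0>0$ with the following property. For all large $n$, there are $r\in\{0,\dots,n\}$ with $\binom nr\le2^{(1-c_0)n}$ and real numbers $e_0,\dots,e_n$ such that*
$$u(r)=\sum_{w=0}^ne_wu(w)\quad\text{for all polynomials }u\text{ of degree at most }(1-\epsilon)n,$$
*and*
$$\sum_w|e_w|\beta_w\le2^{-c_0n},\qquad\text{where }\beta_w=\min\Big\{1,\sqrt{\tbinom nr\big/\tbinom nw}\Big\}.$$

*Proof.* Put $\delta=12^{-1/\epsilon}$ and $a=1-\delta/2$. Let $r$ maximize $\binom nwa^{2w}$ over $w$. Then $r/n\to a^2/(1+a^2)<\frac12$, which gives the bound on $\binom nr$ for small $c_0$.

Give $\mathbb R^{n+1}$ the norm $\max_w|u(w)|/\beta_w$. By the Hahn–Banach theorem, it suffices to prove that $|u(r)|\le2^{-c_0n}$ whenever $\deg u\le(1-\epsilon)n$ and $|u(w)|\le\beta_w$ for $w=0,\dots,n$. For such a $u$, define
$$F(\zeta)=\sum_{w=0}^n\binom nwu(w)\zeta^w,\qquad G(\zeta)=\frac{F(\zeta)}{\binom nr\zeta^r}.$$

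*A bound on an annulus.* By the choice of $r$, we have $\binom nw/\binom nr\le a^{-2(w-r)}$. So the coefficient of $\zeta^{w-r}$ in $G$ has modulus at most $\min\{a^{-2(w-r)},a^{-(w-r)}\}$. On the annulus $a^2\le|\zeta|\le a$, every term of $G$ therefore has modulus at most one. Hence $|G|\le n+1$ there.

*A bound on an arc.* The identity
$$\sum_w\binom nw\binom wj\zeta^w=\binom nj\zeta^j(1+\zeta)^{n-j}$$
shows that $F$ vanishes to order at least $\epsilon n$ at $-1$. On the disc $|\zeta+1|\le1$ we have $|F|\le3^n$. By Schwarz's lemma, $|F(\zeta)|\le3^n\delta^{\epsilon n}=4^{-n}$ whenever $|\zeta+1|\le\delta$. Since $a\ge\frac12$, we get $|G|\le2^{-n}$ on the boundary arc $\{|\zeta|=a,\ |\zeta+1|\le\delta\}$. This arc has positive length and does not depend on $n$.

*Combining the bounds.* The two-constants theorem [18, Section 4.3] states the following. If a function holomorphic near the closed annulus is bounded by $M$ there, and by $M'\le M$ on a boundary arc, then at an interior point $\zeta$ it is bounded by $M^{1-\omega(\zeta)}(M')^{\omega(\zeta)}$. Here $\omega$ is the harmonic measure of the arc, which is positive and continuous.

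Let $\omega_0>0$ be the minimum of $\omega$ on the circle $|\zeta|=a^{3/2}$. It depends only on $\epsilon$. The mean of $G$ over this circle is $u(r)$, so $|u(r)|\le(n+1)2^{-\omega_0n}$. Any sufficiently small $c_0<\omega_0$ now works. ∎

*Proof of Lemma 2.* Take $r$, $e_w$ and $c_0$ from Lemma 3, and put
$$m=\lfloor2^{c_0n/3}\rfloor,\qquad N=\Big\lceil\frac{2^n}{m^2\binom nr}\Big\rceil\le\frac{2^{n+1}}{m^2\binom nr}.$$
For each label $s\le m$, draw $N$ centres uniformly from $\{0,1\}^n$, all independently. Let $\sigma_{s,w}$ be the law of a random centre with label $s$ after a uniformly random set of $w$ bits is flipped. Let $U$ be the uniform distribution on the cube.

*The correction.* For each $x$, the random variable $\sigma_{s,w}(x)$ has mean $2^{-n}$ and variance at most $2^{-n}/(N\binom nw)$. Hence, for $m\ge2$,
$$\mathbb E\|\sigma_{s,w}-U\|_1\le\min\Big\{2,\sqrt{2^n\big/\big(N\tbinom nw\big)}\Big\}\le m\beta_w.$$
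Define functions on the cube by
$$E_s=\sum_we_w(\sigma_{s,w}-U),\qquad E=\sum_s|E_s|,\qquad P_s=\frac{\sigma_{s,r}-E_s+E}{1+\|E\|_1}.$$
Each $E_s$ has total mass zero and $E\ge E_s$, so $P_s$ is a probability distribution. By Lemma 3,
$$\mathbb E\|E\|_1\le m^22^{-c_0n}\le1/m.$$

*Equal marginals.* Let $1\le|A|\le(1-\epsilon)n$ and $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. As a function of $w$, the sum $\sum_x\sigma_{s,w}(x)\chi_A(x)$ is a multiple of the Krawtchouk polynomial of degree $|A|$. By Lemma 3, $\sigma_{s,r}-E_s$ is therefore orthogonal to $\chi_A$. So the Fourier coefficients of $P_s$ of degree at most $(1-\epsilon)n$ do not depend on $s$. This is property 1.

*Decoding.* Let $\mathrm{dec}(x)$ be the label of a centre at distance exactly $r$ from $x$. Ties, and the case with no such centre, are resolved arbitrarily. Averaged over the centres, a sample from $\sigma_{s,r}$ lies at distance $r$ from a centre with another label with probability at most $mN\binom nr2^{-n}\le2/m$.

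Since $P_s\le\sigma_{s,r}+2E$, the expectation of $P_s[\mathrm{dec}\ne s]$ is at most $4/m$. Fix centres for which the average of this error over $s$ is at most $4/m$, and keep the better half of the labels. Each remaining label has error at most $8/m$. The lemma follows with $c=c_0/4$. ∎

## References

[1] N. Kazempour, M. Mirmohseni and M. R. Aref, "Fundamental limits of private user authentication," arXiv:1901.05927.

[2] K. Kittichokechai and G. Caire, "Secret key-based authentication with a privacy constraint," arXiv:1504.01614.

[3] S. Chari, C. S. Jutla, J. R. Rao and P. Rohatgi, "Towards sound approaches to counteract power-analysis attacks," CRYPTO, 1999.

[4] S. Dziembowski, S. Faust and M. Skórski, "Optimal amplification of noisy leakages," TCC 2016-A.

[5] M. Bastani Parizi, E. Telatar and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," arXiv:1601.04276.

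[6] F. P. Calmon, A. Makhdoumi and M. Médard, "Fundamental limits of perfect privacy," ISIT, 2015.

[7] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," COLT, 2017.

[8] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[9] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich and R. Smolensky, "The bit extraction problem or $t$-resilient functions," FOCS, 1985.

[10] J. Friedman, "On the bit extraction problem," FOCS, 1992.

[11] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," CRYPTO, 2016.

[12] F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini and H. Wang, "Secret sharing with binary shares," ITCS, 2019.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

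[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[15] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[16] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
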